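# Semidefinite Programming in Near-Linear Memory without a Time–Memory Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite program (SDP) with an $n\times n$ variable and $m$ constraints can be solved to accuracy $\varepsilon$ in memory proportional to $n+m$. The known solvers with this storage use about $\varepsilon^{-5/2}$ matrix–vector products. Faster trace estimators do not directly help, because they store up to $1/\varepsilon$ vectors. We show that this storage is unnecessary. Our solver uses $\tilde O(n+m)$ bits and $\tilde O(\varepsilon^{-3/2})$ products, and it streams out a solution of rank $\tilde O(1/\varepsilon)$ that it never holds in memory. Its main component is a trace estimator for matrix exponentials that has the accuracy of Hutch++ but stores no basis: every probe vector is recomputed from a sparse random matrix. The accurate versions of this estimator are run rarely, at random, to debias cheap stale gradients. We also show that $\Omega(\varepsilon^{-3/2})$ products are needed even with unlimited memory. Thus optimal storage costs only logarithmic factors in the dimension-free rate.

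## 1 Introduction

Trace-bounded SDPs arise in metric and kernel learning, low-rank estimation and robust statistics. At large scale the limiting resource is often memory. The variable has $n^2$ entries, and even an $\varepsilon$-accurate solution may need rank of order $1/\varepsilon$. We call a solver *storage-optimal* if its working memory is $n+m$ up to logarithmic factors. This is the space taken by one vector and one list of constraint values.

Several first-order approaches are known. Mirror-prox (Nemirovski, 2004) takes $\tilde O(1/\varepsilon)$ iterations, but each one forms a dense matrix exponential. Sketching the exponential (Arora & Kale, 2007) leads to $\tilde O(\varepsilon^{-5/2})$ matrix–vector products (Baes et al., 2013; Carmon et al., 2019). Storage-optimal conditional gradient methods have the same exponent (Yurtsever et al., 2021; Shinde et al., 2021). Ding et al. (2021) recover the primal solution from the dual in small space, under regularity conditions. To our knowledge, two questions have remained open. Can a storage-optimal solver beat the exponent $5/2$? How much must it lose against a solver with unlimited memory?

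There is a reason to expect a loss. The gradients in these methods are traces. Hutchinson's estimator (1989) keeps a constant number of vectors, but needs $\delta^{-2}$ probes for accuracy $\delta$. Hutch++ (Meyer et al., 2021) needs only $\delta^{-1}$ probes, but keeps an orthonormal basis of $\delta^{-1}$ vectors.

We resolve this conflict with an idea that Likhosherstov et al. (2021) introduced for bi-level optimization. They replace stored vectors by recomputation, and run the resulting slow routine only with probability $q$, as a correction of weight $1/q$ to a cheap biased gradient. For SDPs the obstacle is that an orthonormal basis is expensive to recompute, since each vector depends on all earlier ones. We replace the basis by a redundant frame whose vectors can be computed separately. Our results are as follows.

1. For matrix exponentials, $\tilde O(1/\delta)$ probes estimate all constraint values to accuracy $\delta$ **in $\tilde O(n+m)$ bits** (Propositions 1 and 2).

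2. Every normalized SDP can be solved with **$\tilde O(n+m)$ bits and $\tilde O(\varepsilon^{-3/2})$ products simultaneously** (Theorem 1). The memory depends on $1/\varepsilon$ only through logarithms. No regularity condition is needed, and rounding errors are accounted for.

3. Unlimited memory cannot improve the exponent (Theorem 2).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Semidefinite games

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and nuclear norms. Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices with $\|A_i\|\le1$, and write $A(c)=\sum_ic_iA_i$. We use the saddle-point form of SDP, as in Carmon et al. (2019). Given $\varepsilon\in(0,1]$, the task is to find $X\succeq0$ with $\operatorname{tr}X=1$ and a probability vector $p$ such that
$$\operatorname{Gap}(X,p):=\lambda_{\max}(A(p))-\min_i\langle A_i,X\rangle\le\varepsilon .$$
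The gap is always nonnegative.

A *call* takes $(c,u,v)$ and returns $A(c)v$ and $(u^\top A_iv)_{i\le m}$. For read-only input with $\mathrm{nnz}$ nonzero entries, a call takes $\tilde O(\mathrm{nnz}+n+m)$ time. The output is written to a write-only tape. The notation $\tilde O$ hides fixed powers of
$$\Lambda=\lceil10^4+2\log_2(2mn/\varepsilon)\rceil .$$
Our algorithm uses fixed-point numbers with $\mathrm{poly}(\Lambda)$ bits and reads the answers to calls at that precision.

### 2.2 The regularized game and its gradient

We enforce the trace constraint by a penalty. For the $2m$ indices $j=(i,\pm)$, let
$$B_j=(A_i\mp2I)/3,\qquad b^\circ_j=\pm2/3 .$$
Then $\|B_j\|\le1$. Write $\mathcal BX=(\langle B_j,X\rangle)_j$ and $\mathcal B^*y=\sum_jy_jB_j$. A probability vector $y$ on these indices defines $p(y)_i=y_{i,+}+y_{i,-}$.

Fix a temperature $\mu>0$. The *equilibrium* $(X_b,y_b)$ for an offset $b\in\mathbb R^{2m}$ is the pair satisfying
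$$\mu\log X_b=\mathcal B^*y_b,\qquad \mu\log y_b=-(\mathcal BX_b+b)+\text{const}\cdot\mathbf 1. \tag{1}$$

Our iterates have the form $X=\exp(c_0I+A(c))$ and are stored as $m+1$ coefficients. The expensive quantity is the gradient $\mathcal BX+b$. We compare positive matrices by
$$D(X,W)=\operatorname{tr}(X\log X-X\log W-X+W),\qquad h(X,W)=\|X^{1/2}-W^{1/2}\|_F .$$
For probability vectors, $D$ denotes the Kullback–Leibler divergence.

### 2.3 Sparse embeddings

We use the following theorem of Cohen (2016) on the embeddings of Nelson & Nguyen (2013). For every $d$ and $\gamma<1/2$, there is an efficiently samplable random matrix $S$ with $n$ columns and $O(d\log(d/\gamma))$ rows. Each column has unit norm and $O(\log(d/\gamma))$ nonzero entries of equal magnitude. For each fixed orthogonal projector $P$ of rank at most $d$, with probability at least $1-\gamma$,
$$\tfrac12P\preceq PS^\top SP\preceq\tfrac32P. \tag{2}$$

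## 3 A Storage-Optimal Debiased Solver

Set $R=\Lambda^5$, $\eta=\Lambda^{-3}$ and $\kappa=\Lambda^{-2}$. Choose $\mu\in(\varepsilon/(2\Lambda^2),\varepsilon/\Lambda^2]$ so that $a:=\eta\mu$ equals $2^{-L}$ for an integer $L$. Put
$$q_l=2^{-l}\quad(0\le l\le L),\qquad T=12\Lambda^2/a,\qquad\zeta=a^6 .$$
Then $L+1\le\Lambda$ and $2^{-\Lambda}\le a\le\Lambda^{-5}$.

Call $X=\exp(c_0I+A(c))$ *admissible* if $|c_0|+\|c\|_1\le4/\mu$ and $\operatorname{tr}X\le2R$. The zero matrix is also admissible, and has no probes.

### 3.1 Deflation by recomputation

We want probes $u$ such that $\sum uu^\top$ is almost exactly the identity where $X$ is large, and is the identity in expectation elsewhere. Let $X\neq0$ be admissible and let $2^{-2\Lambda}\le\delta\le1$. Define
$$E=X^{1/(2\Lambda)},\qquad K=20\Lambda,\qquad t_j=\delta^{1/(2\Lambda)}\Big(1-\frac{j}{4\Lambda(K+1)}\Big)\quad(0\le j\le K+1).$$
The spectrum of $E$ lies in $(0,2]$. Let $P_j$ be its spectral projector for $[t_j,2]$.

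For $j\le K$, choose a *window* $g_j:[0,2]\to[0,1]$ that equals $1$ on $[t_j,2]$ and $0$ on $[0,t_{j+1})$. Put $G_j=g_j(E)$. Appendix B.1 specifies the values of $g_j$ in between.

> **Algorithm 1: Probes$(X,\delta)$**
>
> 1. Draw a sparse embedding $S$ with $d=\lceil4R/\delta\rceil$ and $\gamma=2^{-3\Lambda}$. Write $H=S^\top S$.
> 2. Write $Q_0=\sin(\pi G_0/2)$ and $Q_j=Q_{j-1}(I-\frac12G_jHG_j)^{1/2}$ for $1\le j\le K$. For $j=0,\dots,K-1$ and each row $s^\top$ of $S$, emit $Q_js/\sqrt2$.
> 3. Write $C=\cos(\pi G_0/2)$ and $k=\lceil176\Lambda^2/\delta\rceil$. For $i=1,\dots,k$, draw $\sigma_i$ uniformly from $\{\pm1\}^n$ and emit $C\sigma_i/\sqrt k$.

The only matrix stored here is $S$. Each probe is computed from scratch, used and discarded. Each stage of step 2 covers a constant fraction of what the earlier stages missed. The windows widen from stage to stage, which removes any need for a spectral gap.

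For admissible $X,W$, let $\Delta=X^{1/2}-W^{1/2}$. We estimate $\mathcal B(X-W)$ by the running sums
$$\operatorname{Est}(X,W,\delta)_j=\sum_{u\in\mathrm{Probes}(X,\delta)}(X^{1/2}u)^\top B_j\Delta u+\sum_{u\in\mathrm{Probes}(W,\delta)}(W^{1/2}u)^\top B_j\Delta u. \tag{3}$$

### 3.2 Debiasing stale gradients

The inner loop receives a reference matrix $Z$ and a vector $v$. It seeks the equilibrium for the offset $b=v-\mathcal BZ$, which it never computes.

The loop keeps the current iterate $W_0$ and past iterates $W_1,\dots,W_L$, where $W_l$ is replaced with probability $q_l$. We set $W_{L+1}=Z$. A cache $c_l$ estimates $\mathcal B(W_l-W_{l+1})$. Thus $v+\sum_lc_l$ approximates the gradient $\mathcal BW_0+b$ without any call.

Given the past, this cheap gradient is biased, because the caches keep their old errors. We apply the correction of Likhosherstov et al. (2021) at every level. With independent $\xi_l\sim\mathrm{Bernoulli}(q_l)$, let
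$$\mathcal G=v+\sum_{l=0}^L\Big[c_l+\frac{\xi_l}{q_l}\big(\operatorname{Est}(W_l,W_{l+1},\kappa q_l)-c_l\big)\Big]. \tag{4}$$
The estimate at level $l$ is computed only when $\xi_l=1$.

> **Algorithm 2: Inner$(Z,v)$**
>
> Set $W_0=\dots=W_L=I/n$ and let $y$ be uniform. Set $c_l=0$ for $l<L$ and $c_L=\operatorname{Est}(W_L,Z,\kappa q_L)$. Repeat $T$ times:
>
> 1. Compute $\mathcal G$ by (4).
> 2. Define the probability vector $y^+$ by $(1+a)\log y^+=\log y-\eta\mathcal G+\text{const}\cdot\mathbf 1$.
> 3. Define $X^+$ by $(a+\sum_lq_l)\log X^+=\sum_lq_l\log W_l+\eta\mathcal B^*(2y^+-y)$.
> 4. Draw a fresh $J\in\{0,\dots,L\}$ with $\mathbb P(J\ge l)=q_l$.
> 5. Set $c_J=\operatorname{Est}(X^+,W_{J+1},\kappa q_J)$ and $c_l=0$ for $l<J$. Set $W_0=\dots=W_J=X^+$ and $y=y^+$.
>
> Return $(W_0,y)$.

> **Algorithm 3: Solver**
>
> Set $Z_0=0$, $v_0=b^\circ$ and $r_s=2^{1-s}$. For $s=0,1,\dots$, while $r_s\ge\mu$:
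>
> 1. Set $(Z_{s+1},y)=\mathrm{Inner}(Z_s,v_s)$.
> 2. Set $v_{s+1}=v_s+\operatorname{Est}(Z_{s+1},Z_s,a)$.
>
> Let $(Z,y)$ be the last pair. Output $p(y)$ and the vectors $Z^{1/2}u$ for $u\in\mathrm{Probes}(Z,a)$.

## 4 Theoretical Results

We first fix conventions and analyze the estimator. We then give the guarantee for the solver and the lower bound, and explain the choice of probabilities.

### 4.1 Conventions

Bernoulli's inequality gives $t_{K+1}^{2\Lambda}\ge\delta/2$, so $P_{K+1}$ has rank at most $4R/\delta$. We analyze Algorithm 1 with $S$ *conditioned* on (2) for $P=P_{K+1}$. The proof of Theorem 1 pays for this conditioning.

The stored coefficients define the matrices $W_l$ exactly, and stored logits define $y$ exactly. We allow rounding errors in the equations of steps 2 and 3 of Algorithm 2. In step 2 the error is at most $\zeta$ in $\ell_\infty$ norm. In step 3 it is at most $\zeta$ in the $\ell_1$ norm of the coefficients, and hence in operator norm. The sums in (4) and in Algorithm 3 are exact in fixed point.

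### 4.2 Cost, bias and variance of the estimator

**Proposition 1.** *Let $X,W$ be admissible and $2^{-2\Lambda}\le\delta\le1$. The sums (3) have $\tilde O(1/\delta)$ terms. They can be evaluated to error $\zeta/4$ with $\tilde O(n+m)$ bits of memory, $\tilde O(\varepsilon^{-1/2}/\delta)$ calls, and $\tilde O(n+m)$ further bit operations per call.*

**Proposition 2.** *The probes of Algorithm 1 satisfy*
$$\sum_uuu^\top=I+C(\hat I-I)C-Q_KQ_K^\top,\qquad\hat I=\frac1k\sum_i\sigma_i\sigma_i^\top, \tag{5}$$
*where $\|CX^{1/2}\|\le\sqrt\delta$ and $\|Q_K\|^2\le2^{-8\Lambda}$. Including rounding, the error $f=\operatorname{Est}(X,W,\delta)-\mathcal B(X-W)$ satisfies*
$$\|\mathbb Ef\|_\infty\le\zeta,\qquad\mathbb E\|f\|_\infty^2\le\delta^2h(X,W)^2+\zeta^2 .$$
*The same holds for any family of at most $2m$ symmetric matrices of norm at most one in place of the $B_j$.*

### 4.3 Convergence and the limit of unrestricted solvers

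**Theorem 1 (Optimal storage at rate $\varepsilon^{-3/2}$).** *Algorithm 3 can be run with $\tilde O(n+m)$ bits of working memory, $\tilde O(\varepsilon^{-3/2})$ calls and $\tilde O((n+m)\varepsilon^{-3/2})$ further bit operations. It outputs a probability vector $p$ and $\tilde O(1/\varepsilon)$ vectors $w_i$. With probability at least $0.9$,*
$$\operatorname{Gap}\Big(\frac{\sum_iw_iw_i^\top}{\sum_i\|w_i\|_2^2},\;p\Big)\le\varepsilon .$$

The output can be consumed as it is produced. For example, summing the $w_i$ with independent Gaussian weights gives the sample needed for randomized rounding.

**Theorem 2 (Memory does not improve the rate).** *There is $c>0$ such that, for each $\varepsilon\le10^{-6}$, the following holds for some $n,m\le\mathrm{poly}(1/\varepsilon)$. Suppose that on every instance a randomized algorithm outputs, with probability at least $1/2$, a pair with gap at most $\varepsilon$. The matrix may be given by its entries or by a factorization. Then the algorithm makes at least $c\varepsilon^{-3/2}$ calls in the worst case, even with unlimited memory and exact arithmetic.*

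The hard instances also force rank $\Omega(1/\varepsilon)$. Hence the number of output vectors in Theorem 1 is optimal up to logarithmic factors.

### 4.4 Choice of the probabilities

Consider a level with probability $q$ and accuracy $\delta$. It costs $\tilde O(q/\delta)$ probes per iteration and contributes variance of order $\delta^2h^2/q$ to (4). The pull toward past iterates in step 3 can absorb variance of order $qh^2$. These balance when $\delta$ is of order $q$. Every level then costs $\tilde O(1)$ probes per iteration. Lemma 3 makes this balance precise.

## 5 Conclusion

Recomputation and rare corrections give an SDP solver that is optimal in storage and in its dimension-free rate, up to logarithmic factors. These factors are large, and we make no claim about practical speed. The estimator relies on the logarithms of the iterates being cheap to apply. We do not know whether the Hutch++ rate can be attained in $\tilde O(n)$ bits for an arbitrary positive semidefinite matrix.

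## A Related Work

**Variance reduction.** The closest SDP algorithm is that of Lee & Padmanabhan (2020). For diagonal constraints, they combine occasional accurate estimates with frequent cheap ones and obtain the exponent $3.5$. They also use the unnormalized entropy and bound the trace along the trajectory. Our extrapolation step is that of Chambolle & Pock (2016). The pull toward a snapshot comes from Allen-Zhu (2017), with random refreshes as in Kovalev et al. (2020) and Alacaoglu & Malitsky (2022). Zhou et al. (2018) use nested snapshots.

**Trace estimation.** Treating large eigenvalues exactly and sampling the rest is the principle of Hutch++. Dharangutte & Musco (2021) apply it to differences of matrices, and Woodruff et al. (2022) do so on dyadic time scales. Lin (2017) combines spectral filters with low-rank sketches. These methods store their sketches. The frame in Algorithm 1, which avoids this, is our main technical contribution.

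**Other models and lower bounds.** Brandão et al. (2026) study sublinear-time SDP with access to sparse entries, and Theorem 2 does not apply to that model. Karmarkar et al. (2026) study the matrix–vector complexity of ordinary matrix games. Our lower bound uses the Gaussian conditioning argument of Simchowitz et al. (2018). Related arguments appear in Braverman et al. (2020) and Zhang et al. (2026).

## B Proofs

### B.1 Propositions 1 and 2

**Proof of Proposition 1.** The number of terms is immediate from Algorithm 1.

*Products with $E$.* Let $Y=\log X$, and let $N$ be the least even integer that is at least $1+4/\mu$. Then $E=eU^N$, where
$$U=\exp\big((Y/(2\Lambda)-I)/N\big).$$
The exponent is negative semidefinite and has norm at most one. So $\|U\|\le1$, and the Taylor series applies $U$ to accuracy $2^{-\beta}$ with $O(\beta)$ calls.

Following Sachdeva & Vishnoi (2014), write $x^N=\mathbb E\,T_{|\Sigma|}(x)$. Here $T_i$ is the Chebyshev polynomial and $\Sigma$ is a sum of $N$ random signs. By Hoeffding's inequality, conditioning on $|\Sigma|\le\sqrt{2N\beta}$ changes this expectation by at most $4e^{-\beta}$ on $[-1,1]$. The weights can be generated one at a time, since
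$$\frac{\mathbb P(\Sigma=i+2)}{\mathbb P(\Sigma=i)}=\frac{N-i}{N+i+2}\le1\qquad(i\ge0\text{ even}).$$

The three-term recurrence for $T_i(U)v$ keeps $O(1)$ vectors. An error made at one step is later multiplied by a Chebyshev polynomial of the second kind in $U$, whose norm is at most its degree plus one. Hence, for any $\beta=\mathrm{poly}(\Lambda)$ and $\|v\|_2\le2^\beta$, we can compute $Ev$ to error $2^{-\beta}$ with $\tilde O(\varepsilon^{-1/2})$ calls and $\tilde O(n+m)$ bits.

*Windows.* Consider the polynomial
$$\tilde g_j(x)=\mathbb P\big(\mathrm{Binomial}(d',x/2)\ge d'(t_j+t_{j+1})/4\big),\qquad x\in[0,2],$$
and define $g_j=\tilde g_j$ on $[t_{j+1},t_j)$. We have $t_j-t_{j+1}\ge1/(168\Lambda^2)$. Hoeffding's inequality therefore gives $|g_j-\tilde g_j|\le2^{-\beta'}$ on $[0,2]$ for some $d'=O(\Lambda^4\beta')$. Take $\beta'$ to be a large constant multiple of $\Lambda$.

By (2), $\|G_jHG_j/2\|\le3/4$. Also $\|H\|\le\|S\|_F^2=n$. Replacing $G_j$ by $\tilde g_j(E)$ thus changes $G_jHG_j/2$ by at most $n2^{-\beta'}$, and keeps its norm below $4/5$. On that ball, the power series of $(I-M)^{1/2}$ converges geometrically and is $O(1)$-Lipschitz in operator norm.

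Truncate this series, and those of sine and cosine, at degree $O(\beta')$. All exact factors have norm at most one, so each $Q_j$ and $C$ changes by $O(Kn2^{-\beta'})$. There are $2^{O(\Lambda)}$ probes, each of norm at most $\sqrt n$. The total change in (3) is therefore at most $\zeta/8$.

*Rounding.* Note that $X^{1/2}=E^\Lambda$, and likewise for $W$. After the replacements above, each vector in (3) is produced in $\mathrm{poly}(\Lambda)$ steps. Each step multiplies by one of the two matrices $E$, multiplies by $H$, or forms a linear combination with coefficients at most $2^{\mathrm{poly}(\Lambda)}$. Errors thus grow by a factor of at most $2^{\mathrm{poly}(\Lambda)}$, and precision $\beta=\mathrm{poly}(\Lambda)$ keeps their total effect below $\zeta/8$.

The matrix $S$ has $\tilde O(n)$ nonzero entries. Storing it, extracting a row and applying $H$ each cost $\tilde O(n)$. One more call per probe gives its contribution to all $2m$ sums. ∎

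**Proof of Proposition 2.** The windows satisfy $P_jG_j=P_j$ and $G_j=P_{j+1}G_jP_{j+1}$.

We claim that $Q_j=Q_jP_{j+1}$. This is clear for $j=0$. If $Q_{j-1}=Q_{j-1}P_j$, then also $Q_{j-1}=Q_{j-1}P_{j+1}$. Since $P_{j+1}$ commutes with $G_jHG_j$, the claim follows for $j$.

In particular $Q_{j-1}G_j=Q_{j-1}$. Therefore
$$Q_jQ_j^\top=Q_{j-1}Q_{j-1}^\top-\tfrac12Q_{j-1}HQ_{j-1}^\top\preceq\tfrac34Q_{j-1}Q_{j-1}^\top ,$$
where the inequality uses (2) and $Q_{j-1}=Q_{j-1}P_{K+1}$. Hence $\|Q_K\|^2\le(3/4)^{20\Lambda}\le2^{-8\Lambda}$.

By the equality, the outer products from step 2 telescope to $Q_0^2-Q_KQ_K^\top$. Step 3 contributes $C\hat IC$, and $Q_0^2+C^2=I$. This proves (5). Since $C$ is a function of $E$ with $CP_0=0$, we also have $\|CX^{1/2}\|\le t_0^\Lambda=\sqrt\delta$.

Next, $X-W=\Delta X^{1/2}+W^{1/2}\Delta$ gives
$$\langle B_j,X-W\rangle=\operatorname{tr}(X^{1/2}B_j\Delta)+\operatorname{tr}(W^{1/2}B_j\Delta).$$
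By (5), the first sum in (3) differs from the first trace by two terms. The term containing $Q_K$ is at most $2^{-8\Lambda}\|X^{1/2}\|_F\|\Delta\|_F\le4R\,2^{-8\Lambda}\le\zeta/8$ in absolute value. The other term is
$$N_j=\operatorname{tr}\big(M_j(\hat I-I)\big),\qquad M_j=CX^{1/2}B_j\Delta C,\qquad\|M_j\|_F^2\le\delta h^2 ,$$
where $h=h(X,W)$.

The variable $N_j$ is a centered quadratic polynomial in random signs, with variance at most $2\delta h^2/k$. Such polynomials satisfy $\|N_j\|_{L^p}\le(p-1)\|N_j\|_{L^2}$ for $p\ge2$ (O'Donnell, 2014, Theorem 9.21). Taking $p=2\Lambda$ gives
$$\mathbb E\max_jN_j^2\le(2m)^{1/\Lambda}\cdot4\Lambda^2\cdot2\delta h^2/k\le\delta^2h^2/8 .$$

The second sum in (3) obeys the same bounds. Thus $f$ is the sum of a centered vector with mean squared $\ell_\infty$ norm at most $\delta^2h^2/2$ and a vector of $\ell_\infty$ norm at most $\zeta/2$, rounding included. Both claims follow. ∎

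### B.2 Theorem 1

We prove four lemmas and then the theorem.

**Lemma 1.** *For positive definite $X,W,U$,*
$$h(X,W)^2\le D(X,W),\qquad\|X-W\|_1\le\big(\sqrt{\operatorname{tr}X}+\sqrt{\operatorname{tr}W}\big)h(X,W),$$
$$\langle\log X-\log W,X-U\rangle=D(U,X)+D(X,W)-D(U,W). \tag{6}$$

*Proof.* Let $(x_i,u_i)$ and $(w_j,v_j)$ be the eigenpairs of $X$ and $W$. Then $D(X,W)$ is the sum of $x_i\log(x_i/w_j)-x_i+w_j$ with weights $\langle u_i,v_j\rangle^2$. Likewise $h^2$ is the sum of $(\sqrt{x_i}-\sqrt{w_j})^2$ with the same weights. The first inequality follows from $\log(x/w)\ge2(1-\sqrt{w/x})$.

The second follows from $X-W=\Delta X^{1/2}+W^{1/2}\Delta$ and Hölder's inequality. Identity (6) follows by expansion. ∎

Identity (6) also holds for probability vectors. For these we use Pinsker's inequality, $\|y-y'\|_1^2\le2D(y,y')$. Define the penalized gap
$$\Gamma(X,p)=\lambda_{\max}(A(p))-\min_i\langle A_i,X\rangle+2|1-\operatorname{tr}X| .$$
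Since $\|A_i\|\le1$, every nonzero $X\succeq0$ satisfies
$$\operatorname{Gap}(X/\operatorname{tr}X,p)+|1-\operatorname{tr}X|\le\Gamma(X,p). \tag{7}$$

**Lemma 2.** *The equilibrium (1) exists and is unique, and $h(X_b,X_{b'})\le\|b-b'\|_\infty/\mu$. If $\|b-b^\circ\|_\infty\le\mu$, then $\operatorname{tr}X_b\in[1/2,2]$ and $\Gamma(X_b,p(y_b))\le9\mu\Lambda$.*

*Proof.* The function $b^\top y+\mu\operatorname{tr}\exp(\mathcal B^*y/\mu)+\mu\sum_jy_j\log y_j$ is strictly convex on the simplex. Its minimizer is interior, and (1) is its optimality condition.

Subtract (1) for $b$ and $b'$. Pair the two equations with $X_b-X_{b'}$ and $y_b-y_{b'}$, and add. The bilinear terms cancel, leaving
$$\mu\big(2h(X_b,X_{b'})^2+\|y_b-y_{b'}\|_1^2\big)\le\|b-b'\|_\infty\|y_b-y_{b'}\|_1 .$$
This implies the Lipschitz bound.

Let $\tau=\operatorname{tr}X_b$ and $\varphi(X)=\operatorname{tr}(X\log X-X)$. Then $-\varphi(X_b)\le\tau\log n+1$. For $U\succeq0$ with trace one, $\varphi(U)\le-1$. Convexity of $\varphi$ gives
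$$\langle\mathcal B^*y_b,U-X_b\rangle=\mu\langle\log X_b,U-X_b\rangle\le\mu\tau\log n .$$
The second equation in (1) gives
$$y_b^\top(\mathcal BX_b+b)\le\min_j(\mathcal BX_b+b)_j+\mu\log(2m).$$
Add these inequalities, replace $b$ by $b^\circ$ at a cost of $2\mu$, and maximize over $U$. The result is $\Gamma(X_b,p(y_b))\le3\mu\Lambda(1+\tau)$. By (7), $|1-\tau|\le(1+\tau)/3$, so $\tau\in[1/2,2]$. ∎

Now fix an input $(Z,v)$ of Algorithm 2 with $Z$ admissible. Put $b=v-\mathcal BZ$ and $(X^*,y^*)=(X_b,y_b)$. Assume that
$$\|b-b^\circ\|_\infty\le\mu,\qquad h(Z,X^*)\le r,\qquad\mu\le r\le2. \tag{8}$$
Let $\rho=a/(2\Lambda)$ and $\omega_l=q_l/(q_l-\rho)\in[1,2]$. For a state of the algorithm, define
$$u=y-y^*,\qquad x=\mathcal B(W_0-X^*),\qquad e_l=c_l-\mathcal B(W_l-W_{l+1}),$$
$$\mathbb V_l=\|e_l\|_\infty^2+\kappa^2q_l^2\,h(W_l,W_{l+1})^2,$$
$$\Psi=\sum_{l=0}^L\omega_lD(X^*,W_l)+(1+a)D(y^*,y)+\sum_{l=0}^L\frac{\mathbb V_l}{q_l^2},\qquad\Phi=\Psi-\eta\langle u,x\rangle .$$

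For matrices of trace at most $2R$, Lemma 1 gives $\|X-W\|_1^2\le8R\,D(X,W)$. So if $\operatorname{tr}W_0\le2R$, then $\eta|\langle u,x\rangle|\le2\eta\sqrt R\,\Psi\le\Psi/2$, and
$$\Psi/2\le\Phi\le3\Psi/2. \tag{9}$$

**Lemma 3.** *Suppose that $W_0,\dots,W_L$ are admissible and have trace at most $R$. Then $X^+$ is admissible. Conditionally on the current state, the next state satisfies*
$$\mathbb E\Phi^+\le(1-2\rho/3)\Phi+\Theta,\qquad\Theta=4\kappa^2ar^2+3R\zeta .$$

*Proof. Admissibility.* The coefficients of $\eta\mathcal B^*(2y^+-y)$, together with the rounding error, have $\ell_1$ norm at most $3\eta+\zeta\le a\cdot4/\mu$. So step 3 preserves the coefficient bound.

Up to a matrix of norm at most $4\eta$, $\log X^+$ is a convex combination of the $\log W_l$ and the zero matrix. The zero matrix has weight at most $a$. Convexity of $Y\mapsto\log\operatorname{tr}e^Y$ gives
$$\log\operatorname{tr}X^+\le\log R+a\log n+4\eta\le\log(2R).$$

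*The two updates.* Put $\nu=\mathcal G-(\mathcal BW_0+b)$, $u^+=y^+-y^*$ and $x^+=\mathcal B(X^+-X^*)$. Subtract $a\log X^*=\eta\mathcal B^*y^*$ from step 3, pair with $X^+-X^*$, and use (6):
$$\sum_lq_l\big[D(X^*,X^+)-D(X^*,W_l)+D(X^+,W_l)\big]+a\big[D(X^*,X^+)+D(X^+,X^*)\big]\le\eta\langle2u^+-u,x^+\rangle+(2R+2)\zeta. \tag{10}$$
In the same way, step 2 and Pinsker's inequality give
$$(1+a)D(y^*,y^+)-D(y^*,y)+\tfrac12\|y^+-y\|_1^2\le-\eta\langle u^+,x+\nu\rangle+2\zeta. \tag{11}$$
The bilinear terms combine as
$$\langle2u^+-u,x^+\rangle-\langle u^+,x\rangle=\langle u^+,x^+\rangle-\langle u,x\rangle+\langle y^+-y,x^+-x\rangle .$$
By Young's inequality and $8R\eta^2\le1$,
$$\eta\langle y^+-y,x^+-x\rangle\le\tfrac14\|y^+-y\|_1^2+D(X^+,W_0),$$
$$-\eta\langle u^+,\nu\rangle\le-\eta\langle u,\nu\rangle+\tfrac14\|y^+-y\|_1^2+\eta^2\|\nu\|_\infty^2. \tag{12}$$

*The debiased gradient.* Let $f_l$ be the error of the fresh estimate at level $l$ in (4). Then
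$$\nu=\sum_l\big[(1-\xi_l/q_l)e_l+(\xi_l/q_l)f_l\big].$$
The stale errors $e_l$ have coefficients of mean zero. Proposition 2 therefore gives
$$\|\mathbb E\nu\|_\infty\le\Lambda\zeta,\qquad\mathbb E\|\nu\|_\infty^2\le2\Lambda\sum_l(\mathbb V_l+\zeta^2)/q_l .$$
Since $\sum_l1/q_l\le2/a$, $\zeta\le a$ and $2\Lambda\eta^2\le1/2$, we obtain
$$\mathbb E\big[-\eta\langle u,\nu\rangle+\eta^2\|\nu\|_\infty^2\big]\le\tfrac12\sum_l\mathbb V_l/q_l+2\zeta. \tag{13}$$

*The snapshots.* Let $\mathbb E'$ average over steps 4 and 5. We have $\omega_lq_l=q_l+\rho\omega_l$ and $\rho\sum_l\omega_l\le a$. Hence
$$\mathbb E'\sum_l\omega_lD(X^*,W_l^+)\le(1-\rho)\sum_l\omega_lD(X^*,W_l)+\sum_lq_l\big[D(X^*,X^+)-D(X^*,W_l)\big]+aD(X^*,X^+). \tag{14}$$

*The caches.* If $J<l$, then $\mathbb V_l$ is unchanged. If $J>l$, it becomes zero. The event $J=l$ has probability at most $q_l$, and on it the new value has mean at most $2\kappa^2q_l^2h(X^+,W_{l+1})^2+\zeta^2$.

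For $l<L$, use $q_l=2q_{l+1}$ and $h^2\le D$. For $l=L$, use $h(X^+,Z)^2\le2D(X^+,X^*)+2r^2$. As $4\kappa^2\le1$, this gives
$$\mathbb E'\sum_l\frac{\mathbb V_l^+}{q_l^2}\le\sum_l(1-q_l)\frac{\mathbb V_l}{q_l^2}+\sum_{l=1}^Lq_lD(X^+,W_l)+aD(X^+,X^*)+4\kappa^2ar^2+2\zeta. \tag{15}$$

Combine (10)–(15) and take expectations. All terms $D(X^+,\cdot)$ and $\|y^+-y\|_1^2$ cancel. The multiples of $\zeta$ total at most $3R\zeta$. Using $q_l/2\ge\rho$ and $(1-\rho)(1+a)\ge1$, we get $\mathbb E\Phi^+\le\Phi-\rho\Psi+\Theta$. Now apply (9). ∎

**Lemma 4.** *Under (8), with probability at least $1-\Lambda^{-2}$, all iterates of Algorithm 2 are admissible and its output satisfies $h(W_0,X^*)\le r/4$ and $\|y-y^*\|_1\le r/4$.*

*Proof.* Initially $D(X^*,I/n)\le1+2\log n\le3\Lambda$ and $D(y^*,y)\le\Lambda$. Also $h(I/n,Z)\le5$, so $\mathbb E\mathbb V_L/a^2\le1$, and the other $\mathbb V_l$ vanish. Thus $\mathbb E\Psi_0\le7\Lambda^2$ and $\mathbb E\Phi_0\le11\Lambda^2$.

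Let $\bar t$ be the first time at which $\operatorname{tr}W_0>R$. Every snapshot is a past value of $W_0$. So Lemma 3 applies before time $\bar t$, and (9) holds up to and including that time. We have $T\Theta=48\Lambda^{-2}r^2+36\Lambda^7a^5\le1$, and therefore $\mathbb E\Phi_{T\wedge\bar t}\le12\Lambda^2$.

At time $\bar t$ we have $\Psi\ge h(X^*,W_0)^2\ge(\sqrt R-\sqrt2)^2\ge R/2$, so $\Phi\ge R/4$. Markov's inequality gives $\mathbb P(\bar t\le T)\le48\Lambda^{-3}$.

Iterating Lemma 3, with $\Phi_{\bar t}\ge0$, gives
$$\mathbb E\big[\Phi_T\mathbf 1_{\bar t>T}\big]\le11\Lambda^2e^{-4\Lambda}+\frac{3\Lambda}{a}\Theta\le11\Lambda^2a^4+12\Lambda^{-3}r^2+9\Lambda^6a^5\le13\Lambda^{-3}r^2 .$$
The last step uses $a\le\min(r,\Lambda^{-5})$. Hence the probability that $\bar t>T$ and $\Phi_T>r^2/64$ is at most $832\Lambda^{-3}$.

Outside these two events, both $h(W_0,X^*)^2$ and $\|y-y^*\|_1^2$ are at most $4\Phi_T\le r^2/16$. Finally, $880\Lambda^{-3}\le\Lambda^{-2}$. ∎

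**Proof of Theorem 1.** *Accuracy of the last iterate.* Algorithm 3 has at most $\Lambda$ rounds. Put $b_s=v_s-\mathcal BZ_s$. We show by induction that, outside an event of probability at most $2\Lambda^{-2}$ per round,
$$h(Z_s,X_{b_s})\le r_s,\qquad\|b_s-b^\circ\|_\infty\le2\mu\Lambda^{-2}\sum_{i<s}r_i\le\mu .$$
For $s=0$ this follows from Lemma 2.

Given the claim for $s$, Lemma 4 gives $h(Z_{s+1},X_{b_s})\le r_s/4$. Hence $h(Z_{s+1},Z_s)\le5r_s/4$. The difference $b_{s+1}-b_s$ is the error of the estimate in step 2. By Proposition 2, its mean squared norm is at most $4a^2r_s^2$. So, with probability at least $1-\Lambda^{-2}$,
$$\|b_{s+1}-b_s\|_\infty\le2\Lambda ar_s=2\mu\Lambda^{-2}r_s .$$
Lemma 2 now gives $h(Z_{s+1},X_{b_{s+1}})\le r_s/4+2\Lambda^{-2}r_s\le r_{s+1}$, which completes the induction.

In the last round $r_s<2\mu$. Let $b$ be the offset of that round. The final pair satisfies $\|y-y_b\|_1\le\mu/2$ and, by Lemma 1, $\|Z-X_b\|_1\le2\mu$. Round $p(y)$ to a probability vector $p$ within $\mu/2$ in $\ell_1$ norm.

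*Accuracy of the output.* Let $\hat X=\sum_iw_iw_i^\top$. Its inner products with $A_1,\dots,A_m,I$ are the sums $\operatorname{Est}(Z,0,a)$ for this family of matrices. By Proposition 2, with probability at least $1-\Lambda^{-2}$, they are all within $2\Lambda a\le\mu$ of those of $Z$. They are then within $3\mu$ of those of $X_b$. In particular $\hat X\ne0$, and Lemma 2 gives
$$\Gamma(\hat X,p)\le9\mu\Lambda+10\mu\le\varepsilon .$$
By (7), the gap is at most $\varepsilon$.

*Resources.* The algorithm keeps $O(\Lambda)$ vectors of length $O(m)$ and runs one estimator at a time. Proposition 1 therefore gives the memory bound. While the iterates are admissible, all estimates and logits are at most $2^{O(\Lambda)}$ in magnitude, so no overflow occurs. If an overflow does occur, we halt.

An iteration of Algorithm 2 uses in expectation
$$\sum_lq_l\cdot\tilde O\big(1/(\kappa q_l)\big)=\tilde O(1)$$
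probes. There are $\tilde O(1/\varepsilon)$ iterations in total. The initializations, the updates of $v_s$ and the output use $\tilde O(1/\varepsilon)$ further probes. Each probe costs $\tilde O(\varepsilon^{-1/2})$ calls. We halt at $100$ times the resulting expected cost, which adds at most $0.01$ to the failure probability.

Finally, at most $2^{2\Lambda}$ embeddings are drawn. So the actual algorithm can be coupled with the conditioned one of Section 4.1, except with probability $2^{-\Lambda}$. The total failure probability is at most $2/\Lambda+\Lambda^{-2}+0.01+2^{-\Lambda}<0.1$. ∎

### B.3 Theorem 2

The notation in this subsection is local. Let $d$ be the power of two in $(1/(12\varepsilon),1/(6\varepsilon)]$, and put
$$\ell=\lfloor(8\varepsilon)^{-1/2}\rfloor\ge200,\qquad\vartheta=\varepsilon^4,\qquad N=\lceil10^4(d\ell)^2/\vartheta^2\rceil,\qquad n=N+1 .$$

Let $W$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries on and above the diagonal. The variances are $1/N$ off the diagonal and $2/N$ on it. Then $\mathbb P(\|W\|>3)\le2e^{-N/4}$ (Davidson & Szarek, 2001).

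Let $P$ project onto the first $d$ coordinates of $\mathbb R^N$. Define
$$M=2I-P-W,\qquad\Sigma=\ell^{-1/2}P+(I-P),\qquad A_1=\tfrac16\big(\ell^{-2}I-(\Sigma M\Sigma\oplus0)\big).$$

For the other constraints, take the $d^2$ tensor products of size $d\times d$ of the matrices
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The symmetric products $Q$ form an orthogonal basis of the symmetric matrices, with $\|Q\|=1$ and $\|Q\|_F^2=d$. For each such $Q$, include both matrices $\pm\big((Q\oplus0)-\frac{\operatorname{tr}Q}{2d}I\big)$.

The instance is valid when $\|W\|\le3$. Each call can be answered with one product with $W$.

*What products reveal.* Consider a deterministic procedure that makes $k\le d\ell$ products with $W$. We may assume that its queries $v_1,\dots,v_k$ are orthonormal. Let $\Pi_i$ project onto the orthogonal complement of $v_1,\dots,v_i$. Put $\alpha_i=v_i^\top Wv_i$ and $g_i=\Pi_iWv_i$. With $V=[v_1,\dots,v_k]$ and $G=[g_1,\dots,g_k]$,
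$$W=V\operatorname{diag}(\alpha)V^\top+VG^\top+GV^\top+\Pi_kW\Pi_k. \tag{16}$$

Orthogonal invariance and induction give the following laws, conditionally on the earlier answers. We have $\alpha_i\sim\mathcal N(0,2/N)$ and $g_i\sim\mathcal N(0,\Pi_i/N)$. The block $\Pi_iW\Pi_i$ is independent of both, and is distributed as the compression of a fresh copy of $W$.

Let $U=[e_1,\dots,e_d,g_1,\dots,g_k]$. Each entry of $U^\top U-I$ has second moment at most $3/N$. Let $X'\succeq0$ have trace at most one and be determined by the answers. Then $\langle\Pi_kW\Pi_k,X'\rangle$ has second moment at most $2/N$. By Markov's inequality, with probability at least $0.99$,
$$\|U^\top U-I\|\le\vartheta,\qquad\max_i|\alpha_i|\le\vartheta,\qquad|\langle\Pi_kW\Pi_k,X'\rangle|\le\vartheta. \tag{17}$$

*The game has nonnegative value.* Apply (17) to the procedure with $k=d\ell$ whose queries are the Gram–Schmidt vectors of $e_1,\dots,e_d,g_1,g_2,\dots$. Continue this orthogonalization up to $v_{k+d}$.

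We have $\langle g_i,v_{i+d}\rangle\ge\sigma_{\min}(U)\ge\sqrt{1-\vartheta}$, so $\|g_i-v_{i+d}\|_2^2\le3\vartheta$. By (16), $V^\top WV$ is within $\vartheta+2\sqrt{3\vartheta k}\le\varepsilon$, in operator norm, of the matrix with entries $\mathbf 1\{|i-j|=d\}$.

For $i\le d$, put
$$x_i=\ell^{-1/2}\sum_{j=0}^{\ell-1}(1-j/\ell)\,v_{i+jd},\qquad z_i=\Sigma^{-1}x_i .$$
Up to an error of $\varepsilon$, the form $x_i^\top Mx_i$ is the sum of the squared differences of successive coefficients, with a final coefficient of zero. Hence $x_i^\top Mx_i\le\ell^{-2}+\varepsilon$. Moreover, $Pz_i=e_i$ and $\|z_i\|_2^2\le2$.

Take $\frac1{2d}\sum_iz_iz_i^\top$ and put the remaining trace on coordinate $N+1$. This matrix has a nonnegative inner product with $A_1$ and zero inner product with every other constraint. So the value of the game is nonnegative with probability at least $0.99$.

*Few products cannot reach this value.* Suppose that the value is nonnegative and that $X$ belongs to a pair with gap at most $\varepsilon$. Then $\langle A_i,X\rangle\ge-\varepsilon$ for all $i$. The leading $d\times d$ block $X_d$ therefore satisfies
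$$\|X_d-I/(2d)\|_F^2\le d\varepsilon^2 .$$
So at least $d/2$ of its eigenvalues are at least $1/(4d)$. In particular, $X$ has rank at least $d/2$.

Let $X'=\Sigma X_N\Sigma$, where $X_N$ is the leading $N\times N$ block. Then
$$\|P(X')^{1/2}\|_1^2\ge\frac d{16\ell},\qquad\langle M,X'\rangle\le\ell^{-2}+6\varepsilon\le2\ell^{-2}. \tag{18}$$

Suppose that $X$ was found with $k=\lfloor d\ell/400\rfloor$ products and that (17) holds for this run. Put $F=VG^\top/\sqrt{1+\vartheta}$ and $B=I-F$. The matrix $G^\top V$ is strictly upper triangular, so $F$ is nilpotent. From $P+GG^\top=UU^\top\preceq(1+\vartheta)I$, we get $\|F\|\le1$ and
$$P\preceq(1+\vartheta)(I-F^\top F)=(1+\vartheta)(B+B^\top-B^\top B). \tag{19}$$

Let $\mathcal U$ be the span of the columns of $U$ and $V$. It contains the range of $P$, is invariant under $F$ and $F^\top$, and has dimension at most $2k+d$. All eigenvalues of $B^{-1}$ equal one. Multiply (19) by $B^{-\top}$ on the left and $B^{-1}$ on the right, and take the trace over $\mathcal U$:
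$$\|PB^{-1}\|_F^2\le(1+\vartheta)\operatorname{tr}_{\mathcal U}(B^{-\top}+B^{-1}-I)\le2(2k+d).$$

By (19), we also have $2I-P-F-F^\top\succeq B^\top B-\vartheta I$. Together with (16)–(18), this gives
$$\langle B^\top B,X'\rangle\le\langle M,X'\rangle+4\vartheta\le3\ell^{-2}.$$
Hölder's inequality now yields
$$\frac d{16\ell}\le\|PB^{-1}\|_F^2\,\|B(X')^{1/2}\|_F^2\le\frac{6(2k+d)}{\ell^2}.$$
Thus $2k+d\ge d\ell/96$. But our choice of $k$ and $\ell\ge200$ give $2k+d\le d\ell/100$, a contradiction.

For every fixed random seed, an algorithm with at most $k$ calls therefore succeeds with probability at most $0.02$ over $W$. The instance is valid with probability at least $0.99$. So no such algorithm succeeds with probability $1/2$ on every valid instance. Since $k=\Omega(\varepsilon^{-3/2})$, the theorem follows. ∎
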